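\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=violet,citecolor=violet]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hel}{\mathsf{H}^2}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\bin}{bin}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\Var}{Var}

\title{The Trace Complexity of Subgraph Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trace of an $n$-vertex graph is the unlabeled subgraph induced by retaining each vertex independently with probability $q$. We determine the exponent of the number of traces needed to recover any fixed linear combination of subgraph counts exactly. Write the parameter as a polynomial in homomorphism counts of connected graphs, and suppose that the largest graph that occurs has $k\ge2$ vertices. For $1/n\le q\le q_0$, with $q_0<1$ fixed, we show that $n^{2k-1-o(1)}/q$ traces are necessary and $O(n^{2k-1}/q)$ are sufficient. For fixed $q$, the number of edges therefore has trace complexity $n^{3-o(1)}$. Up to a factor $n^{o(1)}$, this closes the gap between $\Omega(n^2)$ and $O(n^3)$ left by Gandikota, Grootveld and Yang. For each fixed $r\ge1$, the $r$th degree moment has trace complexity $n^{2r+1-o(1)}$. For the count of a fixed connected $k$-vertex graph and the same range of $q$, we also show that averaging Horvitz--Thompson estimates is minimax optimal, up to a factor $n^{o(1)}$, for all sample sizes from $1/q$ to $n^{2k-1-\eps}/q$. The lower bounds come from a construction in which two ordinary graphs imitate the addition of a small fraction of a vertex.
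\end{abstract}

\tableofcontents

\section{Introduction}

Counting subgraphs is the basic tool of graph reconstruction. Kelly's lemma \cite{Kelly} says that the deck of a graph determines the number of copies of every smaller graph, and many reconstruction arguments begin with these counts. The same counts can be read from random subgraphs, but only with noise. This paper asks how many random subgraphs are needed to remove the noise completely.

The model is \emph{graph trace reconstruction}, introduced by McGregor and Sengupta \cite{MS}. Each trace is obtained from an unknown $n$-vertex graph by retaining every vertex independently with probability $q$ and forgetting the labels. For fixed $q$, they showed that $O(\log n)$ traces reconstruct a random graph, while some graphs need $\exp\{\Omega(n)\}$. Gandikota, Grootveld and Yang \cite{GGY} then studied the recovery of individual parameters. They recovered the degree sequence from $\exp\{\tilde O(n^{1/3})\}$ traces, and the first $k$ degree moments from about $(2n/q)^{2k+2}$ traces. For the number of edges they proved that $O(n^3/q^2)$ traces suffice and that $\Omega(n^2)$ are necessary for fixed $q$. Closing this gap, and allowing $q$ to vary with $n$, are two of their open problems.

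Estimation of subgraph counts from a \emph{single} trace is an old subject in statistics \cite{Frank}. The standard method is the Horvitz--Thompson estimator \cite{HT}, which divides the observed count by the probability that a copy survives. Klusowski and Wu \cite{KW} proved that it is minimax optimal for connected patterns, over graphs with given bounds on the maximum degree and on the count. Bhattacharya, Das and Mukherjee \cite{BDM} studied its limiting distribution.

With many traces of the same graph there is reason to expect better. A graph is a discrete object, so once an integer statistic is known to within $1/2$ it is known exactly, and it can be used to cancel noise in other statistics. Joint information within a trace is also known to be powerful for binary strings. There, mean based algorithms need $\exp\{\Theta(n^{1/3})\}$ traces \cite{DOS,NP}, while Burudgunte, Valiant and Wang \cite{BVW} showed that quasipolynomially many suffice in general.

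Lower bounds for strings are due to Holden and Lyons \cite{HL} and Chase \cite{Chase}, who moved a defect inside a periodic string, and a recent preprint \cite{OAI} gives the bound $n^{\Omega(\log\log n)}$. Strings can be encoded as graphs, but very hard pairs are of no use for our question. Two graphs that need much more than $n^3$ traces to tell apart have the same number of edges. We need a pair that lies almost exactly at the threshold.

\subsection{Our Results}

A \emph{motif parameter} \cite{CDM} is a finite real linear combination of subgraph counts. Every motif parameter $T$ is, in a unique way, a polynomial in the homomorphism counts of connected graphs. We call the largest number of vertices of a graph that occurs in this polynomial the \emph{order} of $T$. Parameters of order at most one depend only on $n$. Let $m_T(n,q,\delta)$ be the least number of traces from which $T(G)$ can be recovered with probability at least $1-\delta$, for every $n$-vertex graph $G$.

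\paragraph{Exact Reconstruction} The exponent of the trace complexity depends only on the order.

\begin{theorem}\label{thm:main}
Fix a motif parameter $T$ of order $k\ge2$, and constants $q_0\in(0,1)$ and $\eps>0$. For all sufficiently large $n$, all $1/n\le q\le q_0$ and all $0<\delta\le1/3$,
\[
\frac{n^{2k-1-\eps}}{q}\log\frac1\delta\;\le\; m_T(n,q,\delta)\;\le\; C_T\,\frac{n^{2k-1}}{q}\log\frac1\delta ,
\]
where $C_T$ depends only on $T$.
\end{theorem}

The upper bound is a standard variance calculation. Our contribution is the lower bound, which holds for algorithms that see the whole of each trace and have unlimited running time.

\begin{corollary}\label{cor:examples}
Fix $q\in(0,1)$ and $\delta\in(0,1/3]$. The trace complexity is
\begin{enumerate}
\item $n^{3-o(1)}$ for the number of edges, even among bipartite graphs;
\item $n^{2r+1-o(1)}$ for the degree moment $\sum_v\deg(v)^r$, for each fixed $r\ge1$;
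\item $n^{2k-1-o(1)}$ for the number of copies of a fixed connected graph, or the number of induced copies of any fixed graph, on $k\ge2$ vertices.
\end{enumerate}
The first two statements also hold if only the degree sequence of each trace is observed, as in \cite{GGY}.
\end{corollary}

For example, counting triangles takes $n^{5-o(1)}$ traces. For fixed $k$, recovering the whole multiset of $k$-vertex induced subgraphs has the same exponent as recovering the multiplicity of any one of them.

\paragraph{Approximate Reconstruction} Discreteness gives no polynomial gain at smaller sample sizes either.

\begin{theorem}\label{thm:risk}
Fix $q_0\in(0,1)$ and $\eps>0$. Let $T$ be a fixed linear combination of homomorphism counts of connected graphs, of order $k\ge2$. For all sufficiently large $n$, all $1/n\le q\le q_0$ and all integers $m$ with $1\le qm\le n^{2k-1-\eps}$,
\[
\frac{n^{2k-1-\eps}}{qm}\;\le\;\inf_{\widehat T}\,\max_{|V(G)|=n}\E\big[(\widehat T-T(G))^2\big]\;\le\; C_T\,\frac{n^{2k-1}}{qm},
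\]
where the infimum is over estimators that use $m$ traces. The upper bound is attained by averaging Horvitz--Thompson estimates.
\end{theorem}

This covers degree moments and the count of a connected graph, induced or not.

\paragraph{The Construction} Consider the number of edges. Take a bipartite graph with $K\approx n$ layers, in which the left vertices of layer $i$ are joined to the right vertices of layers $i,\dots,K$. Suppose that we could add a real number $\varphi_i$ of left vertices to layer $i$. This would create $\sum_i\varphi_i(K-i+1)$ edges, at a cost of about $\sum_i\varphi_i^2$ in squared Hellinger distance. With $\sum_i\varphi_i=0$ and $|\varphi_i|\approx K^{-2}$, we would gain one edge at cost $K^{-3}$. We imitate this fractional change in three steps.

First, a trace determines the position of a layer only to within about $\sqrt K$. To first order, an integer sequence $u$ that agrees with $\varphi$ at low frequencies therefore has the same effect as $\varphi$. Such a sequence needs only slightly more than $\sqrt K$ nonzero entries.

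Second, these entries are not small, and their interactions would be visible. We spread them over many disjoint copies of the graph, and we apply each change with several amplitudes $t$. The multiplicities of the amplitudes form a numerical differentiation formula, which keeps the term linear in $t$ and cancels the other low-order terms.

Third, the copies in a trace are unlabeled. The distribution of the trace depends on them through symmetric functions, so this cancellation can take place between different copies.

Several ingredients are classical. The graphs are letter graphs \cite{Pet}, and the integer sequence is a form of sigma-delta quantization \cite{DD}. The use of polynomials that vanish to high order at $1$ is familiar from moment matching and from \cite{DOS,NP,GGY}. Lemma~\ref{lem:shift} is a quantitative zero-two law in the spirit of \cite{OS}, and Lemma~\ref{lem:multi} uses a two-replica computation of the kind used for directed polymers \cite{Bolt}. Orthogonal expansions for unlabeled samples were developed by Han and Niles-Weed \cite{HN}. Disjoint unions and the independence of connected counts \cite{ELS} are also used in the lower bounds of \cite{KW}.

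\medskip
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:pairs} constructs the hard pairs of graphs. Section~\ref{sec:lower} deduces the lower bounds, and Section~\ref{sec:conclusion} lists open problems.

\section{Preliminaries}\label{sec:prelim}

Graphs are finite and simple, $n$ and $q$ are known, and $p:=1-q$. Logarithms are natural. We identify a polynomial $v(z)=\sum_iv_iz^i$ with its coefficient sequence, and write $\|v\|_1$ and $\|v\|_2$ for the norms of that sequence.

\subsection{The Deletion Channel}

Let $\Phi_p(G)$ denote a trace of $G$, or its distribution. A trace of a word is obtained in the same way, by retaining each letter independently with probability $q$.

All measures below have finite support. For a signed measure $\nu$ and a probability measure $P$ whose support contains that of $\nu$, put
\[
\|\nu\|_1:=\sum_x|\nu(x)|,\qquad \|\nu\|_P^2:=\sum_x\frac{\nu(x)^2}{P(x)} .
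\]
Then $\|\nu\|_1\le\|\nu\|_P$, and neither norm increases when the same Markov kernel is applied to $\nu$ and $P$. The squared Hellinger distance is $\Hel(P,Q):=\frac12\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. It also satisfies the data processing inequality, and \cite{PW}
\begin{equation}\label{eq:twopoint}
\tfrac14\|P^{\otimes m}-Q^{\otimes m}\|_1^2\le1-\big(1-\Hel(P,Q)\big)^{2m}.
\end{equation}

Write $\bin_N$ for the mass function of $\Bin(N,1/2)$. We will use the elementary bounds
\begin{equation}\label{eq:binom}
\frac1{\sqrt{2(N+1)}}\le\max_y\bin_N(y)\le\frac1{\sqrt{N+1}},\qquad \E\,\frac1{1+\Bin(N,\lambda)}\le\frac1{\lambda(N+1)} .
\end{equation}

\subsection{Motif Parameters}

Let $\hom(H,G)$ and $\inj(H,G)$ count the homomorphisms and the injective homomorphisms from $H$ to $G$. Let $\C_k$ be the set of connected graphs on $k$ vertices, up to isomorphism, and let $\C_{\le k}:=\C_2\cup\dots\cup\C_k$.

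The functions $\hom(H,\cdot)$ are linearly independent, and they span the same space as the subgraph counts and as the induced subgraph counts \cite{Lovasz,CDM}. Also, $\hom(H,G)$ is multiplicative over the components of $H$. A motif parameter of order $k$ can therefore be written uniquely as
\begin{equation}\label{eq:poly}
T(G)=\Pi_T\big(n,(\hom(H,G))_{H\in\C_{\le k}}\big),
\end{equation}
where the polynomial $\Pi_T$ involves some variable indexed by $\C_k$. When $H$ is connected, $\hom(H,G)$ is additive over the components of $G$.

The $r$th degree moment is $\hom(K_{1,r},G)$, and has order $r+1$. For connected $H$, the function $\inj(H,\cdot)$ is $\hom(H,\cdot)$ plus a linear combination of homomorphism counts of smaller connected graphs, so it has order $|V(H)|$. The number of induced copies of any $H$ on $k$ vertices is proportional to an alternating sum of $\inj(H',\cdot)$ over the supergraphs $H'$ on the same vertex set. Here $K_k$ has a nonzero coefficient, so the order is $k$.

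\section{Subgraph Count Reconstruction: Upper Bounds}\label{sec:upper}

The following variance bound is standard; see \cite[Theorem 1]{KW}.

\begin{proposition}\label{prop:upper}
Fix $k\ge2$, and let $q\ge1/n$ and $H\in\C_{\le k}$. Then $q^{-|V(H)|}\inj(H,\Phi_p(G))$ is an unbiased estimate of $\inj(H,G)$, with variance $O_k(n^{2k-1}/q)$.
\end{proposition}

\begin{proof}
Let $j=|V(H)|$. Each injective homomorphism survives with probability $q^j$. Two of them whose images share $s$ vertices contribute $q^{-s}-1$ to the variance, and there are $O_k(n^{2j-s})$ such pairs. Since $nq\ge1$, the variance is
\[
O_k\Big(\sum_{s=1}^jn^{2j}(nq)^{-s}\Big)=O_k(n^{2j-1}/q).\qedhere
\]
\end{proof}

For $H\in\C_{\le k}$, the count $\hom(H,G)$ is a sum of terms $\inj(H',G)$ with $H'\in\C_{\le k}$. Averaging over $m$ traces gives the upper bound in Theorem~\ref{thm:risk}.

By Chebyshev's inequality, the rounded average of $O_k(n^{2k-1}/q)$ estimates equals $\inj(H,G)$ with probability at least $3/4$. A majority vote over $O_k(\log(1/\delta))$ independent batches recovers all these counts with probability at least $1-\delta$. By \eqref{eq:poly}, this proves the upper bound in Theorem~\ref{thm:main}. The $r$th degree moment only requires the counts of stars, which are functions of the degree sequence of the trace.

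\section{Subgraph Count Reconstruction: Hard Pairs}\label{sec:pairs}

We first describe the graphs and compute their subgraph counts. We then state the main technical result, Theorem~\ref{thm:pairs}, and prove it in the remaining subsections.

\subsection{From Words to Graphs}

A \emph{template} is a loopless digraph $F$ on a vertex set $\{0,1,\dots,\ell\}$. A word $x$ over this alphabet defines a graph on its positions, in which $s<s'$ are adjacent when $(x_s,x_{s'})$ is an arc of $F$. A trace of the word defines a trace of the graph.

For positive integers $b_1,\dots,b_K$, the \emph{chain} $\Gamma_F(b_1,\dots,b_K)$ is the graph of the word
\[
(0^{b_1}12\cdots\ell)\,(0^{b_2}12\cdots\ell)\cdots(0^{b_K}12\cdots\ell).
\]
The $K$ bracketed subwords are its \emph{layers}. The zeros of a layer are nonadjacent twins. Hence
\begin{equation}\label{eq:hompoly}
\hom(H,\Gamma_F(b_1,\dots,b_K))=\sum_{\zeta}\prod_{i=1}^Kb_i^{\,n_i(\zeta)},
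\end{equation}
where $\zeta$ ranges over the homomorphisms $H\to\Gamma_F(1,\dots,1)$, and $n_i(\zeta)$ vertices are sent to the zero of layer $i$. This is a polynomial of degree at most $|V(H)|$. Let $\pi_H(i)$ be its partial derivative in $b_i$ at the point $(b,\dots,b)$.

Only maps $\zeta$ that use layer $i$ contribute to $\pi_H(i)$. Any set of layers induces a shorter chain. Grouping the maps by the numbers $j$ and $j'$ of layers that they use before and after layer $i$, we obtain
\[
\pi_H(i)=\sum_{j+j'\le|V(H)|-1}r_{j,j'}(b)\binom{i-1}{j}\binom{K-i}{j'},
\]
where the polynomials $r_{j,j'}$ depend only on $H$ and $F$. Thus $\pi_H$ is a polynomial in $i$ of degree less than $|V(H)|$. For $H\in\C_k$, its coefficient of $i^{k-1}$ is
\begin{equation}\label{eq:kappa}
\kappa_{H,F}(b):=\sum_{j+j'=k-1}\frac{(-1)^{j'}r_{j,j'}(b)}{j!\,j'!},
\end{equation}
a polynomial in $b$ that does not depend on $K$. For example, if $F$ is the single arc $(0,1)$, then the chain is bipartite, $\pi_{K_2}(i)=2(K-i+1)$, and $\kappa_{K_2,F}=-2$.

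\begin{lemma}\label{lem:span}
Let $k\ge2$. As $F$ ranges over all templates, the vectors $(\kappa_{H,F}(0))_{H\in\C_k}$ span $\R^{\C_k}$.
\end{lemma}

\begin{proof}
Let $j+j'=k-1$. The maps counted by $r_{j,j'}$ put every vertex of $H$ in its own layer, and at $b=0$ only those that use exactly one zero remain. So $r_{j,j'}(0)$ counts the orderings $v_0,\dots,v_{k-1}$ of $V(H)$, together with colorings $V(H)\to V(F)$, with two properties. The only vertex colored $0$ is $v_j$, and every edge of $H$, read from its earlier end to its later end, is colored by an arc of $F$.

Suppose that $\alpha\ne0$ is orthogonal to all the vectors. Choose $H_0$ with $\alpha_{H_0}\ne0$ and with as few edges as possible. Label its vertices $0,\dots,k-1$ in breadth-first order, and orient each edge toward its larger label. Every vertex other than $0$ then has an incoming arc. For positive integers $y_1,\dots,y_{k-1}$, form a template $F_y$ by replacing each vertex $f\ne0$ with $y_f$ twins.

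The sum $\sum_H\alpha_H\kappa_{H,F_y}(0)$ is a polynomial in $y$. It vanishes at all positive integer points, so it is zero. Its coefficient of $y_1\cdots y_{k-1}$ comes from bijective homomorphisms $H\to H_0$. If $\alpha_H\ne0$, the choice of $H_0$ forces such a map to be an isomorphism. Every arc of $H_0$ must then point forward in the ordering, so the vertex colored $0$ comes first and $j=0$. By \eqref{eq:kappa}, the coefficient is $(-1)^{k-1}\alpha_{H_0}/(k-1)!$ times a positive integer. This is a contradiction.
\end{proof}

For the rest of this section, fix $k\ge2$, a template $F$, and constants $q_0\in(0,1)$ and $\theta\in(0,1/20)$. We let $K\to\infty$. Implicit constants and $o(1)$ terms depend only on the fixed data. A quantity is \emph{negligible} if it is $O(K^{-C})$ for every constant $C$. Put
\[
J:=\left\lceil\frac{\log K}{\sqrt{\log\log K}}\right\rceil,\qquad b:=J^2,\qquad c:=\lcm(1,\dots,J).
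\]
With this choice, $e^{O(J)}=K^{o(1)}$, while $J^{-J/4}$ is negligible. Chebyshev's estimate gives $c=e^{O(J)}$.

\begin{theorem}\label{thm:pairs}
Let $K$ be sufficiently large, and let $1\le a\le\sqrt K$ and $1\le h\le K/(10k)$ be integers. There are graphs $G_1$ and $G_2$, each a disjoint union of chains with template $F$, with the following properties.
\begin{enumerate}
\item They have the same number of vertices, which is at most $K^{1+5\theta+o(1)}$.
\item For $H\in\C_{\le k}$,
\[
\hom(H,G_1)-\hom(H,G_2)=\begin{cases}0,&H\notin\C_k,\\ (-1)^k(k-1)!\,c\,a\,h^{k-1}\kappa_{H,F}(b),&H\in\C_k.\end{cases}
\]
\item For every $0<q\le q_0$,
\[
\Hel\big(\Phi_p(G_1),\Phi_p(G_2)\big)\le q\,a^2h^{2k-2}K^{-(2k-1)+o(1)}+O(K^{-3k}).
\]
\end{enumerate}
\end{theorem}

For exact reconstruction we only need $a=h=1$.

\subsection{How Well Can a Layer Be Located?}\label{subsec:locate}

In this subsection $q=q_0$. We multiply signed measures on words by concatenation, so that $\|\mu\nu\|_1\le\|\mu\|_1\|\nu\|_1$. Let $M$ be the trace distribution of one layer $0^b12\cdots\ell$. Then
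\[
P:=M^K
\]
is the trace distribution of the word of the unmodified chain $\Gamma_F(b,\dots,b)$.

\begin{lemma}\label{lem:slip}
There are a word $\omega$ and a number $\lambda\le1/2$, with $1/\lambda=K^{o(1)}$, such that $M^J(\omega)\ge\lambda$ and $M^{J+1}(\omega)\ge\lambda$.
\end{lemma}

\begin{proof}
Take $\omega=0^y$ with $y=\lfloor qJb\rfloor$. For $r\in\{J,J+1\}$ we have $M^r(\omega)=p^{\ell r}\Pr[\Bin(rb,q)=y]$ and $|y-qrb|\le b+1$. The standard estimate
\[
\Pr[\Bin(N,q)=y]\ge\frac1{N+1}\exp\left\{-\frac{(y-qN)^2}{Npq}\right\}
\]
gives $M^r(\omega)\ge\exp\{-O(J+b/J)\}=e^{-O(J)}$.
\end{proof}

We will give the observer extra information, while keeping some uncertainty about position. A \emph{block with bit} $\beta\in\{0,1\}$ consists of $J+\beta$ consecutive layers. If its trace is $\omega$, we declare it \emph{hidden} with probability $\lambda/M^{J+\beta}(\omega)$. Otherwise it is not hidden. The \emph{report} of a block consists of its trace, a flag saying whether it is hidden, and its bit if it is not hidden.

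Consider a sequence of disjoint blocks whose bits have an arbitrary joint distribution. Each block is hidden with probability $\lambda$ whatever its bit is, and a hidden block always has trace $\omega$. Consequently:
\begin{itemize}
\item the flags are independent $\mathrm{Bernoulli}(\lambda)$ variables, independent of the bits;
\item given the flags and all the bits, the distribution of the block traces depends only on the flags and the revealed bits.
\end{itemize}
We write $\Pr^*$ and $\E^*$ for the case of independent uniform bits.

\begin{lemma}\label{lem:shift}
For $d\ge4(J+1)$ we have $\|M^{d+1}-M^d\|_1\le K^{o(1)}d^{-1/2}$.
\end{lemma}

\begin{proof}
Let $N$ be the largest odd integer not exceeding $d/(J+1)$, and let $s=(N-1)/2$. For $i\in\{0,1\}$, take $N$ blocks whose bits are uniform subject to having sum $s+i$, and append $d-NJ-s$ more layers. The trace has distribution $M^{d+i}$. In both cases it is obtained by the same Markov kernel from the flags and the revealed bits.

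Let $Z$ be the number of hidden blocks and $X$ the sum of the revealed bits. In case $i$, the flags and revealed bits have density $\bin_Z(s+i-X)/\bin_N(s)$ with respect to $\Pr^*$. Under $\Pr^*$ and given $Z$, the variable $X$ is $\Bin(N-Z,1/2)$. By unimodality, $\sum_y|\bin_Z(y+1)-\bin_Z(y)|=2\max_y\bin_Z(y)$. So \eqref{eq:binom} and the Cauchy--Schwarz inequality give
\begin{align*}
\|M^{d+1}-M^d\|_1&\le O(\sqrt N)\,\E^*\big|\bin_Z(s+1-X)-\bin_Z(s-X)\big|\\
&\le O(\sqrt N)\,\E^*\big[(N-Z+1)^{-1/2}(Z+1)^{-1/2}\big]=O\big((\lambda N)^{-1/2}\big).
\end{align*}
Finally, $N\ge d/(2(J+1))$.
\end{proof}

The next lemma shows that changes in widely spaced layers are hard to see, even jointly. Put
\[
g:=\lceil K^{1/2-\theta}\rceil,\qquad L:=g\lceil K^{2\theta}\rceil\ge K^{1/2+\theta}.
\]
Call a set $I$ of layers \emph{sparse} if $I\subseteq[K/4,K/2]$ and its elements are at least $L$ apart.

Let $Y_i\in\{0,1\}^b$ record which zeros of layer $i$ are retained. Let $\mathcal H$ be the Hilbert space of mean-zero functions of one such vector, with the $L^2$ norm. Then $\mathcal H^{\otimes j}$ consists of the functions of $j$ vectors that have mean zero in each argument. For $\eta\in\mathcal H^{\otimes j}$, define a signed measure on words by
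\[
(A_{I,j}\eta)(x):=\E\Big[\mathbf 1\{\text{the trace is }x\}\sum_{S\subseteq I,\;|S|=j}\eta(Y_S)\Big].
\]
Here the trace is taken from the unmodified word, and $Y_S$ lists the $Y_i$ with $i\in S$ in order.

\begin{lemma}\label{lem:multi}
For sufficiently large $K$, every sparse $I$, every $j\ge1$ and every $\eta\in\mathcal H^{\otimes j}$,
\[
\|A_{I,j}\eta\|_P\le K^{-\theta j/3}\|\eta\|_2 .
\]
\end{lemma}

\begin{proof}
Write $I=\{i_1<\dots<i_r\}$, and put $i_0=0$ and $i_{r+1}=K+1$. For $1\le s\le r+1$, the $s$th \emph{gap} has length $d_s:=i_s-i_{s-1}\ge L$. Assign to it
\[
N_s:=2\left\lfloor\frac{d_s}{8(J+1)}\right\rfloor\ge\frac{d_s}{8J}
\]
bits. Let $W_s$ be the sum of the bits of the first $s$ gaps, minus $(N_1+\dots+N_s)/2$, with $W_0=0$. Let $\mathcal A$ be the event that $W_{r+1}=0$ and $|W_s|\le L/8$ for all $s$. There are fewer than $K$ bits. By \eqref{eq:binom} and Hoeffding's inequality,
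\[
{\Pr}^*[\mathcal A]\ge\frac1{\sqrt{2K}}-2Ke^{-K^{2\theta}/32}\ge\frac1{2\sqrt K}.
\]
Draw the bits uniformly subject to $\mathcal A$, independently of the deletions.

Put $x_s:=i_{s-1}+\lceil d_s/3\rceil$. Place the $N_s$ blocks of gap $s$ consecutively, starting just after layer $x_s+W_{s-1}$. They end with layer $x_s+N_s(J+\frac12)+W_s$. Since $|W_{s-1}|,|W_s|\le d_s/8$ and $N_s(J+\frac12)\le d_s/4$, they lie strictly between layers $i_{s-1}$ and $i_s$.

Call the layers outside the blocks \emph{free}. They form $r+2$ stretches, and the lengths of these stretches do not depend on the bits. Layer $i_s$ lies in the stretch that follows the blocks of gap $s$, at position $i_s-x_s-N_s(J+\frac12)-W_s$ in that stretch.

Let $\mathcal F$ consist of all block reports, together with the complete retention patterns of the free layers, listed in order. Let $\mathcal F_0$ consist of the flags and the revealed bits. The trace is determined by $\mathcal F$. The listed free patterns are independent, identically distributed, and independent of the bits and the reports. So the conditional distribution of $W$ given $\mathcal F$ is its conditional distribution given $\mathcal F_0$.

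Identify $S\subseteq I$ with its indices $s_1<\dots<s_j$, and let $W_S=(W_{s_1},\dots,W_{s_j})$. Then
\[
\E\Big[\sum_S\eta(Y_S)\,\Big|\,\mathcal F\Big]=\sum_S\sum_{\mathbf w}\Pr[W_S=\mathbf w\mid\mathcal F_0]\;\eta_{S,\mathbf w},
\]
where $\eta_{S,\mathbf w}$ is $\eta$ evaluated at the $j$ listed patterns specified by $S$ and $\mathbf w$. Distinct pairs $(S,\mathbf w)$ specify distinct $j$-sets of patterns. The variables $\eta_{S,\mathbf w}$ are therefore orthogonal, and they are independent of $\mathcal F_0$. It follows that
\begin{equation}\label{eq:replica}
\|A_{I,j}\eta\|_P^2\le\|\eta\|_2^2\sum_S\E\max_{\mathbf w}\Pr[W_S=\mathbf w\mid\mathcal F_0].
\end{equation}

We remove the conditioning on $\mathcal A$ by summing over the values of $\mathcal F_0$:
\[
\E\max_{\mathbf w}\Pr[W_S=\mathbf w\mid\mathcal F_0]\le2\sqrt K\;\E^*\max_{\mathbf w}{\Pr}^*[W_S=\mathbf w,\;W_{r+1}=0\mid\mathcal F_0].
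\]
Put $s_0=0$ and $s_{j+1}=r+1$. The event on the right fixes the sum of the bits in each of $j+1$ disjoint groups. Group $l$ has at least $(i_{s_l}-i_{s_{l-1}})/(8J)$ bits. If $Z_l$ of them are hidden, the event has conditional probability at most $\prod_l(Z_l+1)^{-1/2}$. The $Z_l$ are independent binomial variables with success probability $\lambda$, and $i_{s_{j+1}}-i_{s_j}\ge K/2$. By \eqref{eq:binom} and Jensen's inequality, the right side is at most
\[
3\left(\frac{8J}\lambda\right)^{(j+1)/2}\prod_{l=1}^j\big((s_l-s_{l-1})L\big)^{-1/2}.
\]
Since $r\le K/L$, we have $\sum_{d=1}^r(dL)^{-1/2}\le2\sqrt K/L\le2K^{-\theta}$. The sum in \eqref{eq:replica} is thus at most $(48JK^{-\theta}/\lambda)^j$, which is at most $K^{-2\theta j/3}$ for large $K$.
\end{proof}

\subsection{Cancelling the Nonlinear Terms}

Define integers
\[
\gamma_t:=(-1)^{t-1}\frac ct\binom Jt,\qquad 1\le t\le J.
\]
They satisfy $\|\gamma\|_1\le c\,2^J=K^{o(1)}$. For every polynomial $f$ of degree at most $J$ with $f(0)=0$,
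\begin{equation}\label{eq:diff}
\sum_{t=1}^J\gamma_tf(t)=c\,f'(0).
\end{equation}
Indeed, $\sum_{t=1}^J(-1)^{t-1}\binom Jtt^{j-1}$ equals $1$ for $j=1$, and equals $0$ for $2\le j\le J$.

We now describe the removal of $t$ zeros from a layer as a change of measure. For $Y\in\{0,1\}^b$ with independent $\mathrm{Bernoulli}(q)$ entries, let $\xi_v:=(1-Y_v)/p-1$. These variables have mean zero and variance $q/p$. The function
\[
\rho_t:=\binom bt^{-1}\sum_{|U|=t}\prod_{v\in U}(1+\xi_v)
\]
is the density of the experiment in which a uniformly random set of $t$ zeros is deleted for certain, and the others are retained as usual. Under this experiment, the layer has the trace distribution of $0^{b-t}12\cdots\ell$. Put
\[
\eta_t:=\rho_t-1\in\mathcal H,\qquad \Theta_j:=\sum_{t=1}^J\gamma_t\,\eta_t^{\otimes j}\in\mathcal H^{\otimes j}.
\]

\begin{lemma}\label{lem:layer}
For $q\in(0,1)$, $1\le t\le J$ and $j\ge2$,
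\[
\|\eta_t\|_2^2\le e^{q/p}-1,\qquad \|\Theta_j\|_2\le\|\gamma\|_1\,J^{-J/4}\exp\left\{\frac{jq\sqrt J}{2p}\right\}.
\]
\end{lemma}

\begin{proof}
Let $\chi_s:=\binom bs^{-1}\sum_{|U|=s}\prod_{v\in U}\xi_v$. These functions are orthogonal, $\|\chi_s\|_2^2=(q/p)^s/\binom bs$, and $\eta_t=\sum_{s=1}^J\binom ts\chi_s$. Put $x:=q/(pJ)$. Since $\binom ts/\binom bs\le(t/b)^s\le J^{-s}$,
\[
\Big\|\binom ts\chi_s\Big\|_2^2\le\binom Jsx^s .
\]
Summing over $s$ gives $\|\eta_t\|_2^2\le(1+x)^J-1\le e^{q/p}-1$.

In $\eta_t^{\otimes j}$, the coefficient of $\chi_{s_1}\otimes\dots\otimes\chi_{s_j}$ is $\prod_l\binom t{s_l}$. This is a polynomial in $t$ of degree $\sum_ls_l$, and it is divisible by $t^2$ because $j\ge2$. By \eqref{eq:diff}, the terms with $\sum_ls_l\le J$ cancel in $\Theta_j$. For each $t$, the remaining part of $\eta_t^{\otimes j}$ has squared norm at most
\[
\sum_{s>J}\binom{jJ}sx^s\le J^{-J/2}\big(1+x\sqrt J\big)^{jJ}\le J^{-J/2}\exp\{jq\sqrt J/p\}.
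\]
The triangle inequality completes the proof.
\end{proof}

Let $\Gamma_{I,t}$ be the chain with $b-t$ zeros in each layer of $I$ and $b$ zeros in the other layers. Let $P_{I,t}$ be the trace distribution of its word. Define
\[
D_{I,t}:=P_{I,t}-P,\qquad \Psi_i:=\sum_{t=1}^J\gamma_tD_{\{i\},t},\qquad \Psi(v):=\sum_{i=1}^Kv_i\Psi_i .
\]
All these signed measures have total mass zero. The next proposition says that the weights $\gamma_t$ make the effect of changing many layers linear, and that this linear effect is insensitive to high frequencies.

\begin{proposition}\label{prop:linear}
For sufficiently large $K$, the following hold uniformly in $0<q\le q_0$ and in sparse sets $I$.
\begin{enumerate}
\item[(a)] $\|D_{I,t}\|_P\le1$ for $1\le t\le J$.
\item[(b)] The quantities $\big\|\sum_t\gamma_tD_{I,t}-\Psi(\mathbf 1_I)\big\|_1$ and $\big\|\sum_t\gamma_tD_{I,t}^{\otimes r}\big\|_1$, for $r\ge2$, are negligible.
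\item[(c)] For every real sequence $v$, we have $\|\Psi(v)\|_P\le K^{o(1)}\sqrt q\,\|v\|_2$.
\item[(d)] Fix an integer $R\ge1$. If $v(z)=(1-z)^R\tilde v(z)$ for a polynomial $\tilde v$, and $v$ is supported in $[K/4,K/2]$, then $\|\Psi(v)\|_1\le K^{-R/2+o(1)}\|\tilde v\|_1$.
\end{enumerate}
\end{proposition}

\begin{proof}
The measure $\Psi(v)$ is obtained by weighting the deletion process by $\sum_iv_i\Theta_1(Y_i)$ and passing to the trace. The summands are orthogonal, so Lemma~\ref{lem:layer} gives
\[
\|\Psi(v)\|_P\le\|v\|_2\,\|\gamma\|_1\sqrt{e^{q/p}-1}.
\]
Since $p\ge1-q_0$, this proves (c).

For the other parts it is enough to take $q=q_0$. Indeed, retaining each letter of a trace with probability $q/q_0$ is a Markov kernel, and it carries all the measures at rate $q_0$ to their counterparts at rate $q$.

Expanding the density $\prod_{i\in I}(1+\eta_t(Y_i))$ gives
\[
D_{I,t}=\sum_{j\ge1}A_{I,j}\,\eta_t^{\otimes j}.
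\]
Lemmas~\ref{lem:multi} and~\ref{lem:layer} bound the norm of the right side by a geometric series with ratio $O(K^{-\theta/3})$. This proves (a). For $r\ge1$, the same expansion gives
\[
\sum_t\gamma_tD_{I,t}^{\otimes r}=\sum_{j_1,\dots,j_r\ge1}(A_{I,j_1}\otimes\dots\otimes A_{I,j_r})\,\Theta_{j_1+\dots+j_r}.
\]
The only term with $j_1+\dots+j_r=1$ occurs for $r=1$, and it equals $\Psi(\mathbf 1_I)$. Operator norms between Hilbert spaces multiply under tensor products, and an integer $j$ has at most $2^j$ compositions. So the other terms have total $\|\cdot\|_{P^{\otimes r}}$ norm at most
\[
\sum_{j\ge2}2^jK^{-\theta j/3}\|\Theta_j\|_2\le\|\gamma\|_1J^{-J/4}
\]
for large $K$, where we used $e^{O(\sqrt J)}=K^{o(1)}$. This is negligible, which proves (b).

For (d), write $\Psi_i=M^{i-1}M'M^{K-i}$, where $M'$ is a signed measure with $\|M'\|_1\le2\|\gamma\|_1$. Let $\mathcal L$ and $\mathcal R$ be left and right multiplication by $M$. They are commuting contractions for $\|\cdot\|_1$, and
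\[
\Psi(v)=\sum_i\tilde v_i\,(\mathcal R-\mathcal L)^R\,\mathcal L^{i-1}\mathcal R^{K-i-R}M'.
\]
Put $d=\lfloor K/(5R)\rfloor$. On the support of $\tilde v$, both $i-1$ and $K-i-R$ are at least $Rd$. Writing $\mathcal R-\mathcal L=(\mathcal R-1)-(\mathcal L-1)$, Lemma~\ref{lem:shift} gives
\[
\|(\mathcal R-\mathcal L)\mathcal L^d\mathcal R^d\|\le2\|M^{d+1}-M^d\|_1\le K^{-1/2+o(1)}.
\]
Applying this bound $R$ times proves (d).
\end{proof}

\subsection{From Fractional to Integer Changes}

We now choose a small real sequence $\varphi$ and an integer sequence $u$ that imitates it.

\begin{lemma}\label{lem:round}
Let $K$, $a$ and $h$ be as in Theorem~\ref{thm:pairs}. There are an integer sequence $u$ and a real sequence $\varphi$, both supported in $[K/4,K/2]$, such that:
\begin{enumerate}
\item[(a)] $u=\sum_\nu s_\nu\mathbf 1_{I_\nu}$, where there are $O(K^{2\theta})$ terms, $s_\nu=\pm1$, and each $I_\nu$ is sparse;
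\item[(b)] if $\pi$ is a polynomial of degree at most $k-1$ whose coefficient of $i^{k-1}$ is $\kappa$, then $\sum_iu_i\pi(i)=a(-h)^{k-1}(k-1)!\,\kappa$;
\item[(c)] $\|\varphi\|_2=O(a\,h^{k-1}K^{-(k-1/2)})$;
\item[(d)] $\|\Psi(u-\varphi)\|_1\le K^{-3k}$ for every $0<q\le q_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $R:=\lceil(3k+2)/\theta\rceil$, $w':=\lfloor K/(10Rkg)\rfloor$ and $w:=gw'$. For large $K$ we have $w'\ge\sqrt K\ge a$ and $w=\Theta(K)$. Let $\Lambda_r(z):=(1+z+\dots+z^{r-1})/r$, so that $\Lambda_{w'}(z^g)\Lambda_g(z)=\Lambda_w(z)$. Define
\[
\sigma_0(z):=1-\big(1-\Lambda_{w'}(z)^k\big)^R,\qquad \sigma(z):=\sigma_0(z^g)\Big(1-\big(1-\Lambda_g(z)^k\big)^R\Big).
\]
The polynomial $\sigma_0$ is $\Lambda_{w'}^k$ times a polynomial of $\ell_1$ norm at most $2^R$. So $\|\sigma_0\|_1\le2^R$, and its coefficients are at most $2^R/w'$ in absolute value. Likewise, $\sigma$ is $\Lambda_w^k$ times a polynomial of $\ell_1$ norm at most $4^R$.

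Since $\Lambda_{w'}(1)=1$, we can write $a(1-\sigma_0)=(1-z)^RQ$ for a real polynomial $Q$. Round its coefficients to the nearest integers to obtain $\tilde Q$, and put
\[
V:=a-(1-z)^R\tilde Q=a\sigma_0+(1-z)^R(Q-\tilde Q).
\]
The first expression shows that $V$ has integer coefficients and $V(1)=a$. The second shows that its coefficients are at most $2^{R+1}$ in absolute value. Now set
\[
u(z):=z^{\lceil K/4\rceil}(1-z^h)^{k-1}V(z^g),\qquad \varphi(z):=a\,z^{\lceil K/4\rceil}(1-z^h)^{k-1}\sigma(z).
\]
Both $V(z^g)$ and $\sigma$ have degree at most $Rkw\le K/10$, and $(k-1)h\le K/10$. So both sequences have the required support.

The entries of $u$ are bounded by a constant, and they are supported in at most $k$ residue classes modulo $g$. Each such class splits into $\lceil K^{2\theta}\rceil$ classes modulo $L$. Decomposing $u$ into level sets within each of these classes gives (a). Part (b) holds because $(1-z^h)^{k-1}$ takes a finite difference of order $k-1$ and $V(1)=a$.

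For (c), note that $(1-z^h)\Lambda_w=(h/w)(1-z^w)\Lambda_h$ has $\ell_1$ norm at most $2h/w$, and that $\|\Lambda_w\|_2=w^{-1/2}$. Hence $\|\varphi\|_2\le a\,4^R(2h/w)^{k-1}w^{-1/2}$.

For (d), we have
\[
V(z^g)-a\sigma(z)=(1-z^g)^R\,(Q-\tilde Q)(z^g)+a\,\sigma_0(z^g)\big(1-\Lambda_g(z)^k\big)^R .
\]
The quotients $(1-z^g)/(1-z)$ and $(1-\Lambda_g^k)/(1-z)$ are polynomials of $\ell_1$ norm at most $kg$. Also $\|Q-\tilde Q\|_1\le K$ and $a\le K$. Therefore $u-\varphi=(1-z)^R\tilde v$ with $\|\tilde v\|_1=O(Kg^R)$. Proposition~\ref{prop:linear}(d) gives
\[
\|\Psi(u-\varphi)\|_1\le K^{1-\theta R+o(1)}\le K^{-3k}.\qedhere
\]
\end{proof}

\subsection{From Chains to Disjoint Unions}

The trace of a disjoint union of chains is a function of the multiset of the traces of their words. Let $\circ$ be the commutative product on signed measures on multisets of words that is induced by union. We regard a word as a multiset with one element. The norm $\|\cdot\|_1$ is submultiplicative for this product, and the independent traces of several words have the $\circ$ product of their distributions.

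The next lemma says that, in the presence of enough unmodified chains, only the first few power sums of the modifications matter.

\begin{lemma}\label{lem:multiset}
Let $X_1,\dots,X_Z$ and $X'_1,\dots,X'_Z$ be signed measures on words, each of total mass zero and $\|\cdot\|_P$ norm at most $1$. Put $\Delta_r:=\sum_iX_i^{\circ r}-\sum_i(X_i')^{\circ r}$. Suppose that $B\ge4Z^2+j_0$, and that $\|\Delta_r\|_1\le\Delta\le1$ for $1\le r\le j_0$. Then, with all products taken under $\circ$,
\[
\Big\|P^{B-Z}\prod_i(P+X_i)-P^{B-Z}\prod_i(P+X_i')\Big\|_1\le j_0^2\,\Delta+4\left(\frac Z{\sqrt B}\right)^{j_0+1}.
\]
\end{lemma}

\begin{proof}
All products in this proof are taken under $\circ$. Let $e_j$ and $e'_j$ be the elementary symmetric polynomials of the two lists. The difference to be bounded is $\sum_{j=1}^ZP^{B-j}(e_j-e'_j)$.

For $B'\ge j$, the measure $P^{B'-j}X_1\cdots X_j$ is obtained by forgetting the order in a measure on $B'$-tuples of words. We may take this measure to have density
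\[
\binom{B'}j^{-1}\sum_{s_1<\dots<s_j}\;\prod_{l=1}^j\frac{X_l(x_{s_l})}{P(x_{s_l})}
\]
with respect to $P^{\otimes B'}$. The summands are orthogonal and have $L^2$ norm at most $1$. So $\|P^{B'-j}X_1\cdots X_j\|_1\le\binom{B'}j^{-1/2}$. Using $j^{j/2}\le j!$, we obtain
\begin{equation}\label{eq:pad}
\|P^{B'-j}e_j\|_1\le\frac{Z^j}{j!}\left(\frac j{B'}\right)^{j/2}\le\left(\frac Z{\sqrt{B'}}\right)^j,
\end{equation}
and the same bound holds for $e'_j$. The terms with $j>j_0$ thus contribute at most $4(Z/\sqrt B)^{j_0+1}$.

For the other terms, Newton's identities give an equality of formal power series,
\[
\sum_je_jy^j=\Big(\sum_je'_jy^j\Big)\exp\Big\{\sum_{r\ge1}\frac{(-1)^{r-1}\Delta_r}ry^r\Big\}.
\]
Let $c_i$ be the coefficient of $y^i$ in the exponential. For $1\le i\le j_0$, the norm $\|c_i\|_1$ is at most the coefficient of $y^i$ in $(1-y)^{-\Delta}$, which is at most $\Delta$. For $j\le j_0$ we have $e_j-e'_j=\sum_{i=1}^jc_ie'_{j-i}$. Also $\|P^{B-j}e'_{j-i}\|_1\le1$, by \eqref{eq:pad} with $B'=B-i$. These terms contribute at most $j_0^2\Delta$.
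\end{proof}

We can now assemble the two graphs.

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
Take $u=\sum_\nu s_\nu\mathbf 1_{I_\nu}$ and $\varphi$ from Lemma~\ref{lem:round}. For each $\nu$ and each $1\le t\le J$, take $|\gamma_t|$ copies of $\Gamma_{I_\nu,t}$. Put them in $G_1$ if $s_\nu\gamma_t>0$, and in $G_2$ otherwise. This uses at most $K^{2\theta+o(1)}$ chains. Add copies of the unmodified chain $\Gamma:=\Gamma_F(b,\dots,b)$ until each graph consists of
\[
B:=\lceil K^{5\theta}\rceil
\]
chains. Each graph has at most $BK(b+\ell)=K^{1+5\theta+o(1)}$ vertices.

\emph{The counts.} Let $H$ be connected, with at most $k$ vertices. By \eqref{eq:hompoly}, the difference $\hom(H,\Gamma_{I,t})-\hom(H,\Gamma)$ is a polynomial in $t$ of degree at most $k\le J$. It vanishes at $0$, and its derivative there is $-\sum_{i\in I}\pi_H(i)$. By additivity and \eqref{eq:diff},
\[
\hom(H,G_1)-\hom(H,G_2)=\sum_{\nu,t}s_\nu\gamma_t\big(\hom(H,\Gamma_{I_\nu,t})-\hom(H,\Gamma)\big)=-c\sum_iu_i\pi_H(i).
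\]
The polynomial $\pi_H$ has degree less than $|V(H)|$. Lemma~\ref{lem:round}(b) now gives the second assertion. The case $H=K_1$ shows that the graphs have equally many vertices.

\emph{The traces.} Put $\tau:=\|\Psi(\varphi)\|_P$. By Proposition~\ref{prop:linear}(c) and Lemma~\ref{lem:round}(c),
\[
\tau^2\le q\,a^2h^{2k-2}K^{-(2k-1)+o(1)}.
\]
Let $Q_1$ and $Q_2$ be the distributions of the multisets of word traces for $G_1$ and $G_2$. By data processing, it is enough to show that
\begin{equation}\label{eq:goal}
\Hel(Q_1,Q_2)=O(\tau^2+K^{-3k}).
\end{equation}
This is trivial if $\tau>1/2$, so assume that $\tau\le1/2$.

We apply Lemma~\ref{lem:multiset}. The first list consists of the measures $D_{I_\nu,t}$ of the modified chains of $G_1$. The second consists of those of $G_2$, together with the one extra measure $\Psi(\varphi)$. Pad both lists with zeros to a common length $Z\le K^{2\theta+o(1)}$. All the norms are at most $1$ by Proposition~\ref{prop:linear}(a), and $Z/\sqrt B\le K^{-\theta/3}$. Take $j_0:=\lceil9k/\theta\rceil$. We have
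\[
\Delta_r=\sum_\nu s_\nu\sum_t\gamma_tD_{I_\nu,t}^{\circ r}-\Psi(\varphi)^{\circ r}.
\]
By Proposition~\ref{prop:linear}(b), the measure $\Delta_1$ differs negligibly from $\Psi(u-\varphi)$. For $2\le r\le j_0$, the measure $\Delta_r$ differs negligibly from $-\Psi(\varphi)^{\circ r}$, whose norm is at most $\tau^2$. By Lemma~\ref{lem:round}(d), we can take $\Delta=\tau^2+2K^{-3k}$.

The graph $G_2$ has an unmodified chain, so $Q_2=Q'\circ P$ for a probability measure $Q'$. Lemma~\ref{lem:multiset} says that
\[
Q_1=Q'\circ\big(P+\Psi(\varphi)\big)+\mathcal E,\qquad\|\mathcal E\|_1=O(\tau^2+K^{-3k}).
\]
Multiplication by $Q'$ is a Markov kernel. Hence $Q'\circ\Psi(\varphi)=yQ_2$ for a function $y$ with $\sum_xy(x)^2Q_2(x)\le\tau^2$. Thus $Q_1=(1+y)Q_2+\mathcal E$, and since $Q_1\ge0$, we have pointwise
\[
\big(\sqrt{Q_1}-\sqrt{Q_2}\big)^2\le2\Big(\sqrt{Q_1}-\sqrt{(1+y)_+Q_2}\Big)^2+2Q_2\Big(\sqrt{(1+y)_+}-1\Big)^2\le2|\mathcal E|+2y^2Q_2 .
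\]
Summing gives \eqref{eq:goal}.
\end{proof}

\section{Subgraph Count Reconstruction: Lower Bounds}\label{sec:lower}

Given $k$ and $\eps$, choose $\theta\in(0,1/20)$ with $30k\theta<\eps$, and set $K:=\lfloor n^{1-6\theta}\rfloor$. The graphs of Theorem~\ref{thm:pairs} then have $o(n)$ vertices. Adding the same components to both graphs does not increase the Hellinger distance between their traces, so we can bring them up to exactly $n$ vertices.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only the lower bound remains. For large $n$, the polynomial $\Pi(X):=\Pi_T(n,X)$ in \eqref{eq:poly} involves some variable indexed by $\C_k$. Write $X(G)$ for the vector $(\hom(H,G))_{H\in\C_{\le k}}$.

By Lemma~\ref{lem:span}, there are templates $F_1,\dots,F_{|\C_k|}$ such that the determinant of $(\kappa_{H,F_i}(b))_{H,i}$ is nonzero at $b=0$. This determinant is a polynomial in $b$, so it is nonzero for all large $b$. Apply Theorem~\ref{thm:pairs} with $a=h=1$ to each of these templates. The resulting differences $X(G_1)-X(G_2)$ form a basis of the coordinate subspace indexed by $\C_k$.

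A polynomial that is invariant under translation by a vector is invariant under all its integer multiples, and hence under all its real multiples. So $\Pi$ cannot be invariant under every one of these differences. For one of the pairs, therefore,
\begin{equation}\label{eq:nonzero}
\Pi(X+X(G_1))-\Pi(X+X(G_2))
\end{equation}
is a nonzero polynomial in $X$. Its degree is at most $d:=\deg\Pi_T$.

The vectors $X(H')$ with $H'\in\C_{\le k}$ form a basis of $\R^{\C_{\le k}}$. To see this, factor each homomorphism through its image, which again belongs to $\C_{\le k}$. When graphs are ordered by their number of vertices plus edges, this writes the matrix $(\hom(H,H'))$ as a product of two triangular matrices with positive diagonals.

Substituting $X=\sum_{H'}y_{H'}X(H')$ in \eqref{eq:nonzero} thus gives a nonzero polynomial in $y$ of degree at most $d$. It is nonzero at some point with all $y_{H'}\in\{0,\dots,d\}$. Add $y_{H'}$ copies of each $H'$ to both graphs, and then add isolated vertices until both have $n$ vertices. The resulting graphs have different values of $T$.

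Since $q\ge1/n\ge K^{-3}$, we have $K^{-3k}\le qK^{-(2k-1)}$. So the squared Hellinger distance $\mathsf h$ between their trace distributions satisfies
\[
\mathsf h\le qK^{-(2k-1)+o(1)}\le q\,n^{-(2k-1)+\eps/2}.
\]
An algorithm that recovers $T$ from $m$ traces with error probability at most $\delta$ distinguishes the two graphs. By \eqref{eq:twopoint}, this requires $(1-\mathsf h)^{2m}\le4\delta(1-\delta)$. For $\delta\le1/3$ it follows that $m=\Omega(\mathsf h^{-1}\log(1/\delta))$, with an absolute constant. This proves the theorem for large $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
The orders of these parameters were computed in Section~\ref{sec:prelim}, so Theorem~\ref{thm:main} applies. For the number of edges, use the template with the single arc $(0,1)$. Its chains are bipartite and $\kappa_{K_2,F}=-2$, so the two graphs differ by $c\ge1$ edges, and only isolated vertices need to be added. Lower bounds for full traces also hold for their degree sequences. The corresponding upper bounds were noted at the end of Section~\ref{sec:upper}.
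\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Again, only the lower bound remains. Write $T=\sum_H\alpha_H\hom(H,\cdot)$. By Lemma~\ref{lem:span}, there is a template $F$ for which $\sum_{H\in\C_k}\alpha_H\kappa_{H,F}(b)$ is a nonzero polynomial in $b$. For large $b$, its absolute value is bounded below by a positive constant. The pair in Theorem~\ref{thm:pairs}, padded with isolated vertices, therefore has $|T(G_1)-T(G_2)|=\Omega(ah^{k-1})$.

Put $A:=K^{k-1/2-\theta}/\sqrt{qm}$. Our choice of $\theta$ gives $K^{2k-1-2\theta}\ge n^{2k-1-\eps/2}$, so the assumptions on $m$ imply $1\le A\le K^{k-1/2-\theta}$. Take
\[
h:=\min\big\{\lfloor A^{1/(k-1)}\rfloor,\;\lfloor K/(10k)\rfloor\big\},\qquad a:=\lfloor A/h^{k-1}\rfloor .
\]
Then $1\le a\le\sqrt K$ for large $n$, and $A/2\le ah^{k-1}\le A$. Since $m\le n^{2k}=o(K^{3k})$, Theorem~\ref{thm:pairs} gives
\[
m\,\Hel\big(\Phi_p(G_1),\Phi_p(G_2)\big)\le K^{-2\theta+o(1)}+O(mK^{-3k})=o(1).
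\]
By \eqref{eq:twopoint}, the two distributions of $m$ traces have total variation distance $o(1)$. Under one of the two graphs, any estimator must then miss by at least $|T(G_1)-T(G_2)|/2$ with probability at least $1/2-o(1)$. Its mean squared error is
\[
\Omega(A^2)=\Omega\left(\frac{n^{2k-1-\eps/2}}{qm}\right),
\]
which proves the theorem for large $n$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We showed that every fixed motif parameter of order $k\ge2$ has trace complexity $n^{2k-1-o(1)}/q$, when $q\ge1/n$ is bounded away from $1$ and the error probability is a constant at most $1/3$. The matching algorithm counts connected subgraphs in each trace, averages and rounds. In the worst case, neither the integrality of other statistics nor joint information within a trace improves its exponent. The reason is that a disjoint union of slightly modified chains can imitate a fractional change in a single chain, with an error smaller than any prescribed inverse polynomial.

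\medskip
\noindent\textbf{Open Problems:}
Our lower bounds lose a factor $n^{o(1)}$, and we do not know whether the number of edges has trace complexity $\Theta(n^3)$ for fixed $q$. The construction uses many disjoint chains in an essential way, so it does not address the corresponding question for subsequence counts in a single binary string. We have not treated $q\to1$.

Finally, the order $k$ is fixed throughout. The integer differentiation formula \eqref{eq:diff} has coefficients that are exponential in its length, which limits the method to roughly polynomial sample sizes. In particular, our results do not determine the trace complexity of the full degree sequence, and they do not improve the upper bound $\exp\{\tilde O(n^{1/3})\}$ of \cite{GGY}.

\begin{thebibliography}{GGY26}

\bibitem[BDM22]{BDM} B.~B. Bhattacharya, S.~Das, and S.~Mukherjee. Motif estimation via subgraph sampling: the fourth-moment phenomenon. \emph{Annals of Statistics} 50, 2022. arXiv:2011.03026.

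\bibitem[Bol89]{Bolt} E.~Bolthausen. A note on the diffusion of directed polymers in a random environment. \emph{Communications in Mathematical Physics} 123, 1989.

\bibitem[BVW26]{BVW} A.~Burudgunte, P.~Valiant, and H.~Wang. Quasipolynomial trace reconstruction. arXiv:2607.04073, 2026.

\bibitem[Cha21]{Chase} Z.~Chase. New lower bounds for trace reconstruction. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 57, 2021.

\bibitem[CDM17]{CDM} R.~Curticapean, H.~Dell, and D.~Marx. Homomorphisms are a good basis for counting small subgraphs. In \emph{STOC}, 2017. arXiv:1705.01595.

\bibitem[DD03]{DD} I.~Daubechies and R.~DeVore. Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order. \emph{Annals of Mathematics} 158, 2003.

\bibitem[DOS17]{DOS} A.~De, R.~O'Donnell, and R.~A. Servedio. Optimal mean-based algorithms for trace reconstruction. In \emph{STOC}, 2017.

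\bibitem[ELS79]{ELS} P.~Erd\H{o}s, L.~Lov\'asz, and J.~Spencer. Strong independence of graphcopy functions. In \emph{Graph Theory and Related Topics}. Academic Press, 1979.

\bibitem[Fra78]{Frank} O.~Frank. Sampling and estimation in large social networks. \emph{Social Networks} 1, 1978.

\bibitem[GGY26]{GGY} V.~Gandikota, A.~Grootveld, and H.~Yang. Degree sequence reconstruction from subgraph traces. arXiv:2609.09397, 2026.

\bibitem[HN24]{HN} Y.~Han and J.~Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

\bibitem[HL20]{HL} N.~Holden and R.~Lyons. Lower bounds for trace reconstruction. \emph{Annals of Applied Probability} 30, 2020.

\bibitem[HT52]{HT} D.~G. Horvitz and D.~J. Thompson. A generalization of sampling without replacement from a finite universe. \emph{Journal of the American Statistical Association} 47, 1952.

\bibitem[Kel57]{Kelly} P.~J. Kelly. A congruence theorem for trees. \emph{Pacific Journal of Mathematics} 7, 1957.

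\bibitem[KW18]{KW} J.~M. Klusowski and Y.~Wu. Counting motifs with graph sampling. In \emph{COLT}, 2018. arXiv:1802.07773.

\bibitem[Lov12]{Lovasz} L.~Lov\'asz. \emph{Large Networks and Graph Limits}. American Mathematical Society, 2012.

\bibitem[MS22]{MS} A.~McGregor and R.~Sengupta. Graph reconstruction from random subgraphs. In \emph{ICALP}, 2022.

\bibitem[NP17]{NP} F.~Nazarov and Y.~Peres. Trace reconstruction with $\exp(O(n^{1/3}))$ samples. In \emph{STOC}, 2017.

\bibitem[Ope26]{OAI} OpenAI. Quantitative lower bounds for trace reconstruction. Preprint, \texttt{github.com/openai/math}, September 2026.

\bibitem[OS70]{OS} D.~Ornstein and L.~Sucheston. An operator theorem on $L_1$ convergence to zero with applications to Markov kernels. \emph{Annals of Mathematical Statistics} 41, 1970.

\bibitem[Pet02]{Pet} M.~Petkov\v{s}ek. Letter graphs and well-quasi-order by induced subgraphs. \emph{Discrete Mathematics} 244, 2002.

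\bibitem[PW25]{PW} Y.~Polyanskiy and Y.~Wu. \emph{Information Theory: From Coding to Learning}. Cambridge University Press, 2025.

\end{thebibliography}

\end{document}
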